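# FOLLOW ONCE: A SHORT PROOF OF EQUILIBRIUM TRANSFER FOR STATE ABSTRACTIONS OF MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does equilibrium transfer need one proof for states with similar models and another for states with similar values? The STRATA paper shows that, under either kind of similarity, an approximate equilibrium of an abstract Markov game remains one in the ground game. It proves the two statements by separate arguments. We obtain both from one inequality, whose proof takes a few lines. The inequality compares a best response with following the lifted profile for one step and then collecting a continuation value $U$. Taking $U$ to be the profile's own value gives the model-level theorem, coarse-correlated equilibria included. Taking $U$ to be the best-response value gives the value-level theorem after one geometric sum. Hypotheses and constants are unchanged, and the only outside facts used are the Bellman equations. The usual estimate on abstract action values is not needed, so the value-level theorem also holds under a weaker hypothesis for which that estimate is false.

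## 1 INTRODUCTION

An equilibrium computed on merged states is useful only if it survives when a deviator can tell those states apart. The main result of STRATA (Anonymous, 2026) gives two sufficient conditions. Merged states may have similar rewards and transitions against the other players' strategies (its Theorem 1), or similar best-response action values (its Theorem 2).

The usual proofs of such statements take different routes. At the model level, one bounds the ground best-response value from above by its abstract counterpart, bounds the ground on-path value from below in the same way, and subtracts. At the value level the corresponding lower bound is false, as the example of Proposition 5 shows. One therefore starts again: the abstract and ground optimal action values are shown to be close, the lifted policy is deduced to be nearly greedy, and its one-step losses are summed (Hutter, 2014; Abel et al., 2016).

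There is no need to start again. The lower bound becomes true when "follow the profile forever" is replaced by "follow it once, then best respond". The model-level argument already proves this, because it needs the on-path Bellman equation only as an inequality, and the best-response value satisfies that inequality too.

**Contributions.** (1) One inequality (Proposition 3) that yields both transfer theorems at full strength: $N$ players, general sums, arbitrary weights, approximate abstract equilibria, unrestricted ground deviators and, at the model level, correlation devices. The complete proof is the notation of §2 followed by Appendices A.1–A.3. (2) Two supplements, on which that proof does not depend. The value-level theorem needs only two one-sided comparisons per state (Corollary 4), and its constants are attained (Proposition 5).

## 2 PRELIMINARIES

**Games.** Let $G$ be an $N$-player Markov game with finite state set $\mathcal S$, finite action sets $\mathcal A_i$, kernel $P$, discount $\gamma\in[0,1)$ and initial law $\mu_0$. The rewards $r_i$ range over an interval of length $R$, and $V_{\max}=R/(1-\gamma)$. Fix a surjection $\phi:\mathcal S\to\mathcal Z$ and a probability distribution $w(\cdot|z)$ on each class $\phi^{-1}(z)$. The abstract game $\hat G_\phi$ starts from $\phi_\#\mu_0$ and has, for each joint action $\boldsymbol a$,

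$$\hat r_i(z,\boldsymbol a)=\sum_s w(s|z)\,r_i(s,\boldsymbol a),\qquad \hat P(\cdot|z,\boldsymbol a)=\sum_s w(s|z)\,\phi_\#P(\cdot|s,\boldsymbol a).$$

We identify functions on $\mathcal Z$ with functions on $\mathcal S$ that are constant on classes. Inequalities between functions are pointwise.

**Equilibria.** A *device* $\hat\pi$ assigns a law on joint actions to each class. It is a *profile* if these laws are products. Its lift is $\pi=\hat\pi\circ\phi$. Let $V_i^\pi$ be player $i$'s value when everyone follows $\pi$. Let $V_i^\star$ be the best value $i$ can obtain in $G$, by any policy that ignores the device, while the others follow it. Define $\hat V_i^\pi$ and $\hat V_i^\star$ likewise in $\hat G_\phi$.

We call $\hat\pi$ an *$\hat\varepsilon$-equilibrium* if $\hat V_i^\star-\hat V_i^\pi\le\hat\varepsilon$ for every $i$. This is the sup-norm Nash condition for a profile and the coarse-correlated condition for a device. Exploitability is $\mathrm{EXP}_G(\pi)=\sum_i\mathbb E_{\mu_0}[V_i^\star-V_i^\pi]$, and similarly in $\hat G_\phi$.

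**Backups.** Fix a player and drop the index $i$ from values. A *move* $b$ is either an own action $a\in\mathcal A_i$, played against the others' marginal law, or the symbol $\pi$, meaning that everyone follows the device. Write $r_b$ and $P_b$ for the resulting expected reward and ground kernel. For $f:\mathcal S\to\mathbb R$, put

$$T_bf=r_b+\gamma P_bf,\qquad (\hat T_bf)(s)=\sum_{s'}w(s'|\phi(s))\,(T_bf)(s').$$

A move has the same law on joint actions throughout a class, so averaging over that law commutes with averaging over $w$. On functions constant on classes, $\hat T_b$ is therefore the backup of the abstract game. The Bellman equations for finite discounted MDPs (Puterman, 1994, Chapter 6) thus read

$$V^\star=\max_aT_aV^\star,\qquad V^\pi=T_\pi V^\pi,\qquad \hat V^\star=\max_a\hat T_a\hat V^\star,\qquad \hat V^\pi=\hat T_\pi\hat V^\pi. \tag{1}$$

Call $f$ *$\eta$-consistent* if $|T_bf-\hat T_bf|\le\eta$ for every move $b$. Since $\hat T_bf$ is a class average of $T_bf$, this holds whenever each $T_bf$ varies by at most $\eta$ within each class.

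## 3 TWO TRANSFER THEOREMS FROM ONE INEQUALITY

Definition 1 and Theorems 1–2 are due to Anonymous (2026).

**Definition 1 (Distortions).** *Let a player take an own action against the others' marginal law, at two states of one class $z$. Maximizing over players, own actions and such pairs of states, let*

- *$\varepsilon_r^1$ be the largest difference of expected rewards;*
- *$\varepsilon_P^1$ be the largest distance $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ between the laws of the next class;*
- *$\varepsilon_Q$ be the largest difference of best-response action values $Q^\star(\cdot,a)=T_aV^\star$.*

*For a device, $\varepsilon_r^1$ and $\varepsilon_P^1$ are also maximized over each action $a$ with $\hat\pi_i(a|z)>0$ played against the others' conditional law given $a$. For a profile this adds nothing.*

**Theorem 1 (Model-level transfer).** *Let $\Delta_1=(\varepsilon_r^1+\gamma\varepsilon_P^1V_{\max})/(1-\gamma)$. For every profile or device $\hat\pi$ and every player $i$,*

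$$V_i^\star-V_i^\pi\le\hat V_i^\star-\hat V_i^\pi+2\Delta_1.$$

*Hence an $\hat\varepsilon$-equilibrium, Nash or coarse-correlated, lifts to an $(\hat\varepsilon+2\Delta_1)$-equilibrium of the same kind. With no equilibrium assumption, $\mathrm{EXP}_G(\pi)\le\mathrm{EXP}_{\hat G_\phi}(\hat\pi)+2N\Delta_1$.*

STRATA's level D0 compares states under every joint action. By convexity its distortions are at least $\varepsilon_r^1$ and $\varepsilon_P^1$, so Theorem 1 covers that level too.

**Theorem 2 (Value-level transfer).** *If the profile $\hat\pi$ is an $\hat\varepsilon$-equilibrium, then for every player $i$,*

$$V_i^\star-V_i^\pi\le\frac{\hat\varepsilon}{1-\gamma}+\frac{2\varepsilon_Q}{(1-\gamma)^2}.$$

Both follow from the next statement.

**Proposition 3 (Follow once).** *Let $U:\mathcal S\to\mathbb R$ satisfy $T_\pi U\le U$. Suppose that each of the pairs $\{V^\star,\hat V^\star\}$ and $\{U,\hat V^\pi\}$ contains an $\eta$-consistent function. Then*

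$$V^\star-T_\pi U\;\le\;\hat V^\star-\hat V^\pi+\frac{2\eta}{1-\gamma}.$$

**Two substitutions.** Model similarity makes the abstract member of each pair consistent, and we take $U=V^\pi$. Value similarity makes $V^\star$ consistent, and we take $U=V^\star$, which puts it in both pairs. Table 1 shows the steps this saves.

Table 1: Steps in proving both theorems. The route through the earlier lemmas uses four fixed-point estimates, marked †. The present proof uses two.

| step | STRATA | shortest earlier form known to us (one agent) | here |
|---|---|---|---|
| compare on-path values † | Lemma 3 | Bozkurt et al. (2024), Lemma 2 | Proposition 3 |
| compare best-response values † | Lemma 4 | Bozkurt et al. (2024), Lemma 3 | the same estimate |
| extend to correlated devices | second pass through the lemmas | not applicable | the same proof |
| show $\hat Q^\star\approx Q^\star$ at the value level † | Steps 1–2 | Hutter (2014), Theorem 7(i) | not needed |
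| carry near-greediness from $\hat Q^\star$ to $Q^\star$ | Step 3 | Hutter (2014), Theorem 7(ii) | not needed |
| sum the one-step losses † | Step 4, by citation | Hutter (2014), Lemma 8 | one identity |

**What the proof does not use.** In Theorem 2, similarity matters only for a best action and for the played mixture, each in one direction.

**Corollary 4 (Two comparisons per state).** *Theorem 2 holds with $\varepsilon_Q$ replaced by any $\eta$ such that, for every player,*

$$V^\star\le\max_a\hat T_aV^\star+\eta\qquad\text{and}\qquad\hat T_\pi V^\star\le T_\pi V^\star+\eta.$$

*The choice $\eta=\varepsilon_Q$ is always valid. There are games where $\eta=0$ is valid while the abstract optimal action values $\hat Q^\star$ are arbitrarily far from $Q^\star$.*

So the argument does not contain the estimate $\hat Q^\star\approx Q^\star$ in another form. The remaining geometric sum, on the other hand, cannot be removed.

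**Proposition 5 (Sharpness).** *For every $\gamma\in[0,1)$ and $\varepsilon,\hat\varepsilon\ge0$, there are a one-player game with four states, a weighted abstraction with $\varepsilon_Q=\varepsilon$, and an abstract $\hat\varepsilon$-equilibrium for which Theorem 2 is an equality at some state.*

Appendix A proves all five statements.

## 4 RELATED WORK

**Aggregation with one agent.** The case $N=1$, $\hat\varepsilon=0$ of Theorem 2 appears in Hutter (2014, Theorem 7) and Abel et al. (2016, Lemma 1). Both pass through $\|\hat Q^\star-Q^\star\|_\infty$. Jiang (2018) gives short treatments of both levels and views the abstract model as a model on the ground states, as our $\hat T_b$ does. The last step of our proof of Theorem 2 is the standard summation of one-step losses (Singh & Yee, 1994; Hutter, 2014, Lemma 8). Losses of order $(1-\gamma)^{-2}$ under aggregation were already known to occur (Van Roy, 2006; Russo, 2020); Proposition 5 only matches the exact constants of the present statement.

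**Model approximation.** The closest work is Bozkurt et al. (2024). For an optimal policy of an approximate MDP, their Theorem 2 gives bounds of both shapes, built on separate policy-error and value-error lemmas. They measure the mismatch of two backups at either model's value function, which is the freedom allowed by the pairs in Proposition 3. Arguing from monotonicity and discounting alone goes back to Blackwell (1965). What we add is the comparison of $\hat V^\pi$ with $T_\pi U$ for any $U\ge T_\pi U$, which makes the two bounds one estimate. We have not seen this step elsewhere.

**Approximation of games.** Whitt (1980) transfers approximate equilibria from a smaller game to the original one. Subramanian et al. (2023, Corollary 1) obtain the constant of Theorem 1 for two games on one state space, with errors measured over all joint actions. Ishibashi et al. (2025) treat zero-sum abstractions by comparing action values. The profile-relative hypotheses are those of Anonymous (2026), whose Proposition 10 also restricts the actions compared, assuming an exact abstract equilibrium and a margin condition. Corollary 4 needs neither assumption, but it does compare the played mixture.

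## 5 LIMITATIONS

The earlier proofs are elementary too, and the gain is in the number of arguments required. For the Nash case of Theorem 1 alone, ours is essentially the classical proof with its two recursions run together. The main saving is that Theorem 2 needs no comparison of the two games beyond that one. As in STRATA, Theorem 2 concerns profiles only: following a correlated device can beat every deviation, so $T_\pi V^\star\le V^\star$ can fail. We do not revisit that paper's nesting and separation results or its refinement algorithm.

## A PROOFS

### A.1 The common inequality (Proposition 3)

*Proof.* Let $F,F'$ be $T_b,\hat T_b$ in either order. Both are monotone, and both turn an added constant $e$ into $\gamma e$. Hence

$$f\le g+e,\ \text{ with $f$ or $g$ $\eta$-consistent}\quad\Longrightarrow\quad Ff\le F'g+\eta+\gamma e. \tag{2}$$

(Pass through $F'f$ if $f$ is consistent, and through $Fg$ if $g$ is.)

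Let $e$ be the least real number such that

$$V^\star\le\hat V^\star+e\qquad\text{and}\qquad\hat V^\pi\le T_\pi U+e. \tag{3}$$

Since $T_\pi U\le U$, we also have $\hat V^\pi\le U+e$. So (2) applies to both pairs, and with (1) it gives

$$V^\star=\max_aT_aV^\star\le\max_a\hat T_a\hat V^\star+\eta+\gamma e=\hat V^\star+\eta+\gamma e,$$

$$\hat V^\pi=\hat T_\pi\hat V^\pi\le T_\pi U+\eta+\gamma e.$$

By minimality $e\le\eta+\gamma e$, that is, $e\le\eta/(1-\gamma)$. Now add the two inequalities in (3). □

### A.2 Model-level transfer (Theorem 1)

*Proof.* Let $f$ be $\hat V^\star$ or $\hat V^\pi$. It is a function of the class with values in an interval of length $V_{\max}$. Subtracting the midpoint of that interval shows that $|\mathbb E_pf-\mathbb E_qf|\le\mathrm{TV}(p,q)V_{\max}$ for laws $p,q$ on classes. So the backup of $f$ under any own action, against any law of the others listed for it in Definition 1, varies within a class by at most

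$$\eta=\varepsilon_r^1+\gamma\varepsilon_P^1V_{\max}=(1-\gamma)\Delta_1.$$

Each $T_af$ is such a backup. On each class, $T_\pi f$ is a fixed mixture of such backups, by conditioning on the player's recommended action. Thus $f$ is $\eta$-consistent.

Proposition 3 with $U=V^\pi=T_\pi V^\pi$ is now the claimed pointwise bound, and the equilibrium statements are immediate from it. Averaging it over $\mu_0$ and summing over players gives the exploitability bound. □

### A.3 Value-level transfer (Theorem 2)

*Proof.* Each $T_aV^\star$ is at most $V^\star$ and varies by at most $\varepsilon_Q$ within a class. For a profile, $T_\pi V^\star$ is on each class a fixed mixture of these functions, so it has both properties as well. Proposition 3 therefore applies with $U=V^\star$ and $\eta=\varepsilon_Q$, and bounds the first bracket in

$$V^\star-V^\pi=\big[V^\star-T_\pi V^\star\big]+\gamma P_\pi\big[V^\star-V^\pi\big]\;\le\;\hat\varepsilon+\frac{2\varepsilon_Q}{1-\gamma}+\gamma\max_s\,(V^\star-V^\pi)(s).$$

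Maximize the left side over states and rearrange. □

### A.4 Two comparisons per state (Corollary 4) and sharpness (Proposition 5)

*Proof of Corollary 4.* Define $e$ by (3) with $U=V^\star$. As before, $\hat V^\pi\le V^\star+e$. The two hypotheses and monotonicity give

$$V^\star\le\max_a\hat T_aV^\star+\eta\le\hat V^\star+\gamma e+\eta,\qquad \hat V^\pi\le\hat T_\pi V^\star+\gamma e\le T_\pi V^\star+\eta+\gamma e.$$

So $e\le\eta/(1-\gamma)$, and the proof ends as in A.1 and A.3. Both hypotheses hold with $\eta=\varepsilon_Q$, because $V^\star$ is $\varepsilon_Q$-consistent.

For the last claim, take one player and merge two absorbing states. Action 1 pays $0$ at both and is played. Action 2 pays $0$ at one and $-K<0$ at the other. Then $V^\star=T_\pi V^\star=0$, and $\eta=0$ is valid. But $Q^\star(\cdot,2)$ takes the values $0$ and $-K$ on one class, so $\|\hat Q^\star-Q^\star\|_\infty\ge K/2$. □

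*Proof of Proposition 5.* Put $\kappa=\varepsilon/(1-\gamma)$. The classes are $X=\{x,x'\}$ and $Y=\{y,y'\}$, with all weight on $x$ and $y$. Transitions are deterministic.

| state | action 1: reward, successor | action 2: reward, successor | $Q^\star(\cdot,1)$ | $Q^\star(\cdot,2)$ |
|---|---|---|---|---|
| $x$ | $0,\ x'$ | $-\gamma\kappa-\hat\varepsilon,\ y'$ | $\gamma\kappa$ | $-\gamma\kappa-\hat\varepsilon$ |
| $x'$ | $\varepsilon,\ x'$ | $-(1+\gamma)\kappa-\hat\varepsilon,\ x'$ | $\kappa$ | $-\kappa-\hat\varepsilon$ |
| $y$ | $\varepsilon,\ y'$ | $\varepsilon,\ y'$ | $\varepsilon$ | $\varepsilon$ |
| $y'$ | $0,\ y'$ | $0,\ y'$ | $0$ | $0$ |

Since $\kappa-\gamma\kappa=\varepsilon$, we have $\varepsilon_Q=\varepsilon$. In the abstract game, $Y$ is absorbing with value $\kappa$. At $X$, action 1 loops with reward $0$ and action 2 is worth $-\hat\varepsilon$. Thus $\hat V^\star(X)=0$, and always playing action 2 is an $\hat\varepsilon$-equilibrium. At $x'$ its lift loses

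$$\kappa+\frac{(1+\gamma)\kappa+\hat\varepsilon}{1-\gamma}=\frac{\hat\varepsilon}{1-\gamma}+\frac{2\varepsilon}{(1-\gamma)^2}.\qquad\square$$
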